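# Lower Bounds for Branch-and-Cut on Spanning Tree Instances of the Network Loading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-bifurcated network loading problems are usually solved by branch-and-cut on a multicommodity flow model, strengthened with inequalities for the edge capacity polytope and with cut-set and partition inequalities. If the total demand fits in one capacity unit and the commodities connect all $n$ nodes, the problem is a minimum spanning tree problem. With unit costs its optimal value is $n-1$.

We prove that branch-and-cut cannot establish this value efficiently. On the complete graph, with one commodity from each node to a common sink, every branch-and-cut tree has at least $2^{n^\delta}$ nodes, for a constant $\delta>0$ and all large $n$. The tree may branch on arbitrary integer disjunctions. It may use all split cuts, all partition inequalities with at most $n^\delta$ classes, and all valid inequalities that contain at most $n^{0.99}$ capacity variables. A similar bound holds for every connected demand pattern with at most $n^{2-\varepsilon}$ commodities. For fully dense demand we obtain a bound only for trees that branch on the capacity variables.

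The proof rests on a new lower bound for monotone real circuits, for search problems in which each of two players depends on edges bought by the other.

*Keywords: network design, branch-and-cut, general disjunctions, spanning trees, monotone circuits*

## 1 Introduction

The network loading problem asks for a cheapest installation of capacity units on the edges of a graph such that a given set of commodities can be routed. We consider the non-bifurcated version, in which each commodity follows one path, with undirected or bidirected capacity. Exact methods derive valid inequalities from substructures of the model and use them in branch-and-cut. The best studied substructure is a single edge. We refer to Van Hoesel et al. [16], Atamtürk and Rajan [3], and more recently Chen et al. [8] and Greening et al. [13]. For inequalities based on cuts and partitions, see Barahona [5] and the survey by Atamtürk and Günlük [2].

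Our starting point is an observation in the computational study of [16]. On one instance with eight nodes the algorithm could not raise its lower bound above 6, although a connected network on eight nodes plainly needs 7 links. The authors suggest that inequalities on structures larger than one edge may improve their results. We ask how far such inequalities, combined with the most general branching rules, can take us towards the bound $n-1$.

Few lower bounds are known for trees that branch on general disjunctions, also called stabbing planes proofs (Beame et al. [6]). Those of Dadush and Tiwari [9] and Dey et al. [10] rely on exponentially many constraints, or on continuous variables on which one cannot branch. For compact pure integer programs, Gläser and Pfetsch [12] extended the interpolation method of Pudlák [18] and obtained bounds of the form $2^{n^{\Omega(1)}}$. Their programs encode clique-colouring statements and random formulas. We know of no earlier superpolynomial bound for the integer multicommodity flow model of the spanning tree problem (see Magnanti and Wolsey [17]), even for Chvátal–Gomory proofs.

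In this paper we prove such a bound. It requires two large node sets with no commodity between them, which holds for single-sink demand and for all sufficiently sparse demand. Section 2 contains the models and the main theorem. Section 3 converts a tree into a circuit, following [12].Sections 4 and 5 give the new circuit lower bound. They use closure operators in the manner of Razborov [19], spread families as in Rossman [20] and Alweiss et al. [1], and the removal of exceptional inputs as in Garg et al. [11]. In the usual setting one player makes rare requests and the other serves them. Here both do, so serving a request can force a new one. The main work is to show that this alternation ends quickly.

Section 6 constructs the network plans to which the bound is applied. There a request can be served in several ways, none of which can be singled out in advance. This idea is taken from the lower bound of Cavalar et al. [7] for the matching function.

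## 2 Models and Branch-and-Cut Trees

Let $G=(V,E)$ be the complete graph on $n$ nodes. Let $Q$ be a set of commodities $(s^q,t^q,d^q)$ with $d^q>0$, at most one for each ordered pair of nodes. For a base capacity $\lambda$ and unit costs, the undirected flow model reads

$$
\begin{aligned}
\min\ & \textstyle\sum_{\{i,j\}\in E}x_{ij}\\
\text{s.t. }& \textstyle\sum_j f^q_{ij}-\sum_j f^q_{ji}=[i=s^q]-[i=t^q] && \forall q\in Q,\ \forall i\in V\\
& \lambda x_{ij}\ge \textstyle\sum_{q}d^q(f^q_{ij}+f^q_{ji}) && \forall \{i,j\}\in E\\
& f^q_{ij},f^q_{ji}\in\{0,1\},\ x_{ij}\in\mathbb Z_0^+ && \forall q\in Q,\ \forall \{i,j\}\in E.
\end{aligned}
$$

The bidirected model has a separate capacity constraint for each direction. All our results hold for both models. We write $y=(x,f)$, and $x(E)$ for the cost.

We call an instance *light* if $\sum_q d^q\le\lambda$ and the pairs $\{s^q,t^q\}$ form a connected graph on $V$. The optimal capacity vectors of a light instance are the spanning trees, so its optimal value is $n-1$.

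**Definition 2.1** *An inequality is $k$-local if it is valid for the model and contains at most $k$ capacity variables. It may contain any number of flow variables. The set of points that satisfy all $k$-local inequalities is denoted by $P_k$.*

The set $P_k$ is a rational polyhedron, since it is determined by finitely many projections of the integer hull. The model constraints and all facets of the edge capacity polytopes of [16] are 1-local. So are the inequalities $f^q_{ij}\le x_{ij}$. For a light instance, the points of $P_1$ therefore satisfy the cut-set inequalities, which require capacity at least 1 on every cut.

For a partition of $V$ into $\kappa$ classes, the *partition inequality* requires total capacity at least $\kappa-1$ between the classes.

**Definition 2.2** *A branch-and-cut tree for $P_k$ that proves a bound greater than $z$ is a rooted tree of polyhedra. Its root is $P_k\cap\{x(E)\le z\}$ and its leaves are empty. Every other node $P$ is of one of two kinds.*

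*(i). It has the two children $P\cap\{\pi y\le\beta\}$ and $P\cap\{\pi y\ge\beta+1\}$, for arbitrary integral $\pi$ and $\beta$.*

*(ii). It has one child, obtained by adding a partition inequality or a split cut. A split cut is a rational inequality that is valid for both sets in (i), for some integral $\pi$ and $\beta$.*

*A tree without nodes of kind (ii) is called a branching tree.*

Split cuts include Chvátal–Gomory, mixed integer rounding and lift-and-project cuts. We can now state the main result.

**Theorem 2.1** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for all large $n$. Consider a light instance with two disjoint sets of $m\ge n^\varepsilon$ nodes each, such that no commodity has one end in each set. Let $1\le k\le m^{1-\varepsilon}$. Then every branch-and-cut tree for $P_k$ that proves a bound greater than $n-n^\delta$, and whose partition inequalities have at most $n^\delta$ classes, has at least $2^{n^\delta}$ nodes.*

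In particular, the theorem applies to any proof of optimality. For single-sink demand one can take $m=\lfloor (n-1)/2\rfloor$. If $|Q|\le n^{2-\eta}$ with $0<\eta<1$, one can take $m=\lfloor n^\eta/8\rfloor$. Indeed, half of the nodes are in at most $4n^{1-\eta}$ commodities, and $m$ such nodes share a commodity with at most $n/2$ others.

The restriction to valid inequalities is essential. Consider single-sink demand, let $f^i$ be the flow from node $i$, and put $f^i=0$ for the sink. Every spanning tree, with routing along its paths, satisfies

$$f^i_{ij}+f^j_{ji}\le x_{ij}\qquad\forall\{i,j\}\in E \tag{1}$$

(cf. Balakrishnan et al. [4]). The sum of these inequalities gives $x(E)\ge n-1$ at once. They are not valid, however, because they cut off some feasible solutions that contain a cycle.

If one branches on capacities only, the counting argument of [9] gives a bound without any sparsity assumption.

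**Proposition 2.1** *For any light instance, a branching tree for $P_1$ that proves a bound greater than $n-2$, and whose disjunctions contain only capacity variables, has at least $(2^{n-1}-1)/(|E|+1)$ leaves.*

**Proof.** Let $x\ge0$ satisfy the cut-set inequalities. By the max-flow min-cut theorem, each commodity has a random path that uses each edge $e$ with probability at most $x_e$. Let $f$ be the expected flow. For fixed $e$, couple the paths so that the events of using $e$ are nested. This shows that $(x,f)$ satisfies every valid inequality whose only capacity variable is $x_e$. Hence the projection of $P_1$ on $x$ is described by nonnegativity and the cut-set inequalities.

By Helly's theorem, at most $|E|+1$ cut-set inequalities are needed to show that a given leaf is empty. For every cut, spanning trees of its two sides form an integral vector of cost $n-2$ that violates only the inequality of that cut. This vector satisfies the branching inequalities of some leaf. So each of the $2^{n-1}-1$ cuts is needed at some leaf. ■

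Next we show that it suffices to study branching trees.

**Lemma 2.1** *Consider a branch-and-cut tree with $s$ nodes for a light instance, whose partition inequalities have at most $\kappa\ge2$ classes. There is a branching tree with at most $s(1+2^{\kappa^2})$ nodes that proves the same bound.*

**Proof.** Scale a cut $\alpha y\le\beta$ to integers and branch on it. It remains to close the branch $\alpha y\ge\beta+1$. For a split cut, its own disjunction does this.

For a partition inequality, branch for each pair of classes on whether the capacity between them is at most 0 or at least 1. If the pairs of the second kind connect all classes, the partition inequality holds, so the leaf is empty. Otherwise a cut-set inequality is violated. ■

## 3 From Trees to Comparison Circuits

In this section we consider integral points that are the sum of two parts, each chosen by one player. A small branching tree yields a small circuit that finds a violated inequality.

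**Definition 3.1** *A comparison circuit on a set $D$ is a sequence of functions from $D$ to totally ordered sets, called gates. Each gate $g$ is either an input gate or has two earlier gates $g',g''$ as predecessors, such that $g(t)>g(t')$ implies $g'(t)>g'(t')$ or $g''(t)>g''(t')$. The last gate is the output.*

This is a form of the monotone real circuits of [18]; see Hrubeš and Pudlák [15]. The next lemma is the argument of Gläser and Pfetsch [12], adapted to our setting.

**Lemma 3.1** *Let $\pi_jy\le\beta_j$, $j\in J$, be an integral system that has a branching tree with $s$ nodes and empty leaves. For $i=1,2$, let $y^i$ map a finite set $\mathcal X_i$ to integral vectors. Put $B=\lceil\log_2(|\mathcal X_1|+1)\rceil$. There is a comparison circuit on the disjoint union of $\mathcal X_1$ and $\mathcal X_2$, with at most $3(|J|+s)s(B+1)^{\log_2s}$ gates, such that for all $X_1\in\mathcal X_1$ and $X_2\in\mathcal X_2$:*

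*(i). the output $g$ satisfies $g(X_1)>g(X_2)$;*

*(ii). the input gates are $g_j$, $j\in J$, and $g_j(X_1)>g_j(X_2)$ if and only if $y^1(X_1)+y^2(X_2)$ violates inequality $j$.*

**Proof.** For a tree node $\nu$, let $J_\nu$ consist of $J$ and the branching inequalities on the path to $\nu$. For $t\in(\mathbb Z\cup\{-\infty\})^{J_\nu}$, say that $X_1$ *fits* $t$ if $\pi_jy^1(X_1)\le t_j$ for all $j$. Say that $X_2$ *fits* $t$ if $\pi_jy^2(X_2)\le\beta_j-t_j$ for all $j$.

We define a nondecreasing 0–1 function $F_\nu(t)$. It equals 1 if some $X_1$ fits $t$. It equals 0 if some $X_2$ fits $t$, or if $t$ has an entry $-\infty$.

At a leaf, Farkas' lemma gives $\mu\ge0$ with $\sum\mu_j\pi_j=0$ and $\sum\mu_j\beta_j<0$. Let $F_\nu(t)=1$ if and only if $t$ is finite and $\sum\mu_jt_j\ge0$. This function has the required properties. With the convention $0\cdot(-\infty)=-\infty$, the partial sums form a circuit for it with inputs $t_j$.

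At another node, let child 1 be the one with fewer leaves below it. After a change of sign we may assume that child 1 adds $\pi y\le\beta$ and child 2 adds $-\pi y\le-\beta-1$. Let $u(t)$ be the least value $u$ of $\pi y^1$ on $\mathcal X_1$ with $F_1(t,u)=1$, and $+\infty$ if there is none. Define

$$F_\nu(t)=F_2(t,-u(t)).$$

This function is nondecreasing. If $X_1$ fits $t$, then $u(t)\le\pi y^1(X_1)$. So $X_1$ fits $(t,-u(t))$ at child 2, and $F_\nu(t)=1$.

Now suppose that $F_\nu(t)=1$, so that $u(t)$ is finite, and that $X_2$ fits $t$. Child 1 excludes $\pi y^2(X_2)\le\beta-u(t)$, and child 2 excludes $\pi y^2(X_2)\ge\beta+1-u(t)$. This contradicts integrality.

We compute $-u(t)$ by binary search. List the values of $\pi y^1$ in nonincreasing order, repeating the last one to get $2^B-1$ entries. Let $H(t)$ be the number of entries $u$ with $F_1(t,u)=1$, and let $H_h(t)$ be its first $h$ bits. The next bit is $F_1(t,u)$ for an entry $u$ determined by $H_h(t)$.

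Replace each gate $g$ of the circuit for $F_1$ by the lexicographically ordered pair $(H_h(t),g(t,u))$. The condition of Definition 3.1 is preserved. The former input $t_j$ gets the predecessors $H_h$ and $t_j$, and the former input $u$ gets the predecessor $H_h$. The new output is $H_{h+1}$. Thus $B$ copies of the circuit compute $H$, and $-u(t)$ is a nondecreasing function of $H(t)$.

The size at $\nu$ is therefore at most the size at child 2 plus $B+1$ times the size at child 1. By induction, a subtree with $\ell$ leaves needs at most $3(|J|+s)\ell(B+1)^{\log_2\ell}$ gates. Finally, at the root, substitute $t_j=\pi_jy^1(X_1)$ for $X_1$ and $t_j=\beta_j-\pi_jy^2(X_2)$ for $X_2$. ■

## 4 Sparse Families and Bad Sets

This section collects the combinatorial tools. Here and in Section 5, $w\ge100$ is an integer and

$$W=w^4,\qquad \Lambda=w^{11},\qquad L=\Lambda^{24},\qquad \vartheta=2^{-2w^5},\qquad 0<p\le 1/L .$$

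Let $\Omega$ be a set of fewer than $2^w$ elements, called *atoms*. It has at most $2^{ws}$ subsets of size at most $s$. A subset is *small* if its size is at most $W$.

A *$q$-random* set contains each atom independently with probability $q$. The *probability* of a family of sets is the probability that a $p$-random set belongs to it. We use Harris' inequality [14]: for a $q$-random set, two decreasing events are nonnegatively correlated, and an increasing and a decreasing event are nonpositively correlated.

### 4.1 Spread and Sparse Families

A nonempty family $\mathcal F$ of sets of equal size is *$r$-spread* if every set $T$ is contained in at most $r^{-|T|}|\mathcal F|$ members. The *link* of $T$ is $\{S\setminus T: T\subseteq S\in\mathcal F\}$.

**Lemma 4.1** *If a family has more than $r^k$ sets of size $k\ge 1$, where $r\ge1$, then some $T$ with $|T|<k$ has an $r$-spread link with more than $r$ members.*

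**Proof.** Take a maximal $T$ whose link has more than $r^{k-|T|}$ members. ■

**Lemma 4.2** *Let $\Pi$ be a random subset of $\Omega$ that meets each set of size at least $m\ge1$ with probability at least $1/4$. Let $\mathcal F$ be a $\Lambda m$-spread family of sets of size $k$, with $1\le k\le W$. Then the union of $\Lambda$ independent copies of $\Pi$ contains a member of $\mathcal F$, except with probability at most $2^{-w^6}$.*

**Proof.** Order the atoms of each member. Let $Y_1,\dots,Y_k$ be independent $q$-random sets, with $q=1/(10km)$. Let $\xi$ count the members whose $j$th atom lies in $Y_j$ for all $j$. Spreadness gives

$$\mathbb E\xi^2/(\mathbb E\xi)^2\le\bigl(1+1/(q\Lambda m)\bigr)^k\le e^{10k^2/\Lambda}\le1.1 .$$

Hence $\xi>0$ with probability at least $0.9$.

Replace the sets $Y_j$, one at a time, by unions of $w$ independent copies of $\Pi$. Given the other $k-1$ sets, the event $\xi>0$ says that the $j$th set meets a certain set $U$. If $|U|<m$, this event had probability at most $1/(10k)$. Otherwise the new set misses $U$ with probability at most $(3/4)^w\le1/(10k)$.

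So after all replacements the probability is at least $0.8$. We have used at most $w^5$ copies of $\Pi$, and can repeat the experiment $w^6$ times. ■

**Definition 4.1** *A family $\mathcal S$ of nonempty small sets is $K$-sparse if $\sum_{S\in\mathcal S}(Kp)^{|S|}\le1$.*

A $K$-sparse family is $K'$-sparse for every $K'\le K$. A union of $t$ families that are $K$-sparse is $K/t$-sparse. The next lemma shows that sparsity usually survives when some atoms are given for free.

**Lemma 4.3** *Let $\mathcal S$ be $K$-sparse, let $M\ge1$, and put $K'=K/(10M)$. There is a $K'$-sparse family $\mathcal T$, consisting of subsets of members of $\mathcal S$, with the following property. If $|C|\le M$ and $C$ contains no member of $\mathcal T$, then $\sum_{S\in\mathcal S}(K'p)^{|S\setminus C|}\le1/2$.*

**Proof.** Put $\psi(T)=\sum_{S\in\mathcal S:\,S\supseteq T}(K'p)^{|S\setminus T|}$. Let $\mathcal T$ consist of the nonempty sets $T$ with $\psi(T)>(4M)^{-|T|}$. Then

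$$\sum_{T\in\mathcal T}(K'p)^{|T|}\le\sum_T(4MK'p)^{|T|}\psi(T)=\sum_{S\in\mathcal S}\bigl((1+4M)K'p\bigr)^{|S|}\le1 .$$

For $C$ as stated, the sum in the lemma is at most $\sum_{T\subseteq C}\psi(T)\le\frac1{10}+(1+\frac1{4M})^M-1<\frac12$. ■

### 4.2 Thin and Bad Sets

Let $\mathcal A$ be a family of subsets of $\Omega$. Informally, a set $\sigma$ is thin if its presence in a member of $\mathcal A$ forces a rare event. It is bad if random extensions lead to thin sets.

**Definition 4.2** *A small set $\sigma$ is $K$-thin for $\mathcal A$ if there is a $K$-sparse family of sets disjoint from $\sigma$, such that every $X\in\mathcal A$ with $X\supseteq\sigma$ contains one of them.*

*The $K$-bad sets for $\mathcal A$ form the least family $\mathcal B$ of small sets that contains the $K$-thin sets and obeys the following closure rule. Let $Y$ be $(p/\Lambda)$-random. If, with probability at least $1-\vartheta$, some $\tau\in\mathcal B$ satisfies $\sigma\subseteq\tau\subseteq\sigma\cup Y$, then $\sigma\in\mathcal B$.*

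A set that is thin or bad for $\mathcal A$ remains so for every subfamily of $\mathcal A$. A set that is not thin lies in some member of $\mathcal A$.

In the next two lemmas we are given a chain of families under inclusion, which we call *tails*. The empty family counts as a tail.

**Lemma 4.4** *Let $K\ge\Lambda^2$. One can choose an exceptional family of probability at most $2^{-w}$, and for every small $\sigma$ a $K/\Lambda^2$-sparse family $\mathcal S_\sigma$ of sets disjoint from $\sigma$, such that the following holds. If $X$ is not exceptional and $\sigma\subseteq X$ is $K$-bad for a tail containing $X$, then $X$ contains a member of $\mathcal S_\sigma$.*

**Proof.** Fix $\sigma$, and let $\mathcal A$ be the largest tail for which $\sigma$ is bad. Let $\mathcal Z$ consist of the sets $Z$ disjoint from $\sigma$ for which $\sigma\cup Z$ is thin. Let $\mathcal R_Z$ be a sparse family that shows this. Fix an order on $\mathcal Z$ and on each $\mathcal R_Z$.

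Generate the bad sets by applying the closure rule one set at a time. With probability at least $1-2^{w^5}\vartheta\ge3/4$, the event in the rule holds for the random set $Y$ in all these applications. In that case we can pass from $\sigma$ to ever earlier bad supersets inside $\sigma\cup Y$, until we reach a thin one. So $Y$ contains a member of $\mathcal Z$ with probability at least $3/4$.

Put $M=4w^9$ and consider sets $C$ with $|C|\le M$. Call $Z\in\mathcal Z$ *open* for $C$ if $\sum_{S\in\mathcal R_Z}p^{|S\setminus C|}\le1/2$. Call $C$ *stuck* if $Y$ contains an open $Z$ with probability less than $1/4$.

If $C$ is stuck, then with probability at least $1/2$ the first member of $\mathcal Z$ contained in $Y$ exists and is not open for $C$. Take $wM+1$ independent samples of $Y$. By the union bound, there is a list of at most $wM+1$ members of $\mathcal Z$ that includes a non-open one for every stuck $C$.

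Apply Lemma 4.3 to $\mathcal R_Z$ for each $Z$ in the list, and let $\mathcal S_\sigma$ be the union of the resulting families. Since $10M(wM+1)\le\Lambda^2$, this family is $K/\Lambda^2$-sparse. Every stuck set contains one of its members.

It remains to bound the probability that $\sigma\subseteq X\in\mathcal A$ while $X$ contains no stuck set. Explore the $p$-random set $X$ for $2w^5$ rounds, starting from $C=\emptyset$. In each round, find the first $Z\subseteq X$ that is open for $C$. Then find the first $S\in\mathcal R_Z$ with $S\subseteq X$, and add $Z$ and $S$ to $C$. Stop if either search fails. Throughout, $|C|\le M$.

If $\sigma\subseteq X\in\mathcal A$, the second search cannot fail. The set $X$ dominates a union of $\Lambda$ independent copies of $Y$. Hence the first search fails at a set that is not stuck with probability at most $2^{wM}(3/4)^\Lambda\le\vartheta$.

Finally, condition on the exploration up to a choice of $Z$. The set $X$ then contains $C\cup Z$, and its other atoms are conditioned on a decreasing event. By Harris' inequality, and since $Z$ is open, the second search succeeds with probability at most $1/2$. So all rounds succeed with probability at most $\vartheta$.

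The exceptional probability for $\sigma$ is thus at most $2\vartheta$. Summing over all small sets gives at most $2^{w^5+1}\vartheta\le2^{-w}$. ■

Given an order of the small sets, call $Z$ a *record over $C$* if $Z\cap C=\emptyset$, the set $C\cup Z$ is small, and $C\cup Z$ precedes $C\cup Z'$ for every proper subset $Z'$ of $Z$.

**Lemma 4.5** *For every $K$ there is an order of the small sets such that*

*(i). for each tail, the $K$-bad sets form an initial segment;*

*(ii). over each $C$ there are at most $(2\Lambda^3/p)^k$ records of size $k$.*

**Proof.** List the sets one by one. If the closure rule, applied to the sets listed so far, yields an unlisted set, list such a set of minimum size. Otherwise list a new set that is thin for the largest possible tail. This gives (i).

Suppose that (ii) fails. By Lemma 4.1, some $T$ with $|T|<k$ has a $2\Lambda^3/p$-spread link in the family of records of size $k$. Among these records containing $T$, let $Z$ be the one for which $C\cup Z$ is listed last. Without $Z$, the link is still $\Lambda^3/p$-spread.

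Apply Lemma 4.2 with a $(p/\Lambda^2)$-random set $\Pi$ and $m=\Lambda^2/p$. It shows that the closure rule yields $C\cup T$ just before $C\cup Z$ is listed. At that moment $C\cup T$ is unlisted, because $Z$ is a record. It is also smaller than $C\cup Z$, which contradicts the listing rule. ■

## 5 A Lower Bound for Comparison Circuits

We now have two disjoint sets of atoms $\Omega_1$ and $\Omega_2$, each with fewer than $2^w$ elements. Every atom $\omega\in\Omega_i$ has a family of *supports*, which are subsets of $\Omega_{3-i}$ of size at most 3. A *block* consists of an atom and one of its supports. A *pattern* is a union $\sigma$ of blocks, and we write $\sigma_i=\sigma\cap\Omega_i$.

We say that a pair $(X_1,X_2)$ *activates* a gate $g$ if $g(X_1)>g(X_2)$.

**Theorem 5.1** *For $i=1,2$, let $\mathcal X_i$ be a family of subsets of $\Omega_i$ of probability at least $3/4$. Consider a comparison circuit on the disjoint union of $\mathcal X_1$ and $\mathcal X_2$ whose output is activated by every pair in $\mathcal X_1\times\mathcal X_2$. Assume the following.*

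*(i). If $U\subseteq\Omega_i$ and $p|U|\ge1/L$, then a $(p/L)$-random subset of $\Omega_{3-i}$ contains a support of some atom of $U$ with probability at least $1/4$.*

*(ii). For each input gate there is a set $U$ of atoms with $p|U|\le1/L$ such that, whenever $(X_1,X_2)$ activates the gate, some atom of $U\cap(X_1\cup X_2)$ lies in no block contained in $X_1\cup X_2$.*

*Then the circuit has more than $2^{w-4}$ gates.*

The proof walks from the output to an input gate while maintaining a small pattern. Each step first extends the pattern and then reduces it. We assume (i) and (ii) for the rest of this section, and put $K=\Lambda^{22}$ and $K'=\Lambda^{19}$.

### 5.1 Removing Exceptional Sets

Let $g$ be a gate and $X\in\mathcal A\subseteq\mathcal X_i$. The tail $\mathcal A(X)$ consists of the $X'\in\mathcal A$ with $g(X')\ge g(X)$ if $i=1$, and with $g(X')\le g(X)$ if $i=2$. If $(X_1,X_2)$ activates $g$, then so does every pair from the two tails.

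For each gate $g$, in the order of the circuit, and for each side $i$, we define families $\mathcal A_g\supseteq\mathcal A'_g\supseteq\mathcal A''_g$ in three steps. Their tails are always taken with respect to $g$. We omit the index $i$.

*Step 1.* For an input gate, let $\mathcal A_g=\mathcal X_i$. Otherwise, start from the intersection of the families $\mathcal A''_h$ of the two predecessors $h$.

A *run* starts at a small set. It repeatedly adds to the current set $\tau$, while this is small, a member of $\mathcal S'_{h,\tau}$ for either predecessor $h$. These families are defined in Step 3. Remove every $X$ that, for $s=6w$ or $s=24w^2$, contains a run that starts with at most $s$ atoms and adds more than $ws$ atoms. What remains is $\mathcal A_g$.

For any $\tau$, the sum of $(4p)^{|S|}$ over the possible additions $S$ is at most $1/2$. So, for a fixed start, such a run is present with probability at most $4^{-ws}$. There are at most $2^{ws}$ starts. The probability removed is therefore at most $2^{-w}$.

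*Step 2.* Apply Lemmas 4.4 and 4.5, with parameter $K$, to the tails of $\mathcal A_g$. This gives $\Lambda^{20}$-sparse families $\mathcal S_{g,\tau}$ and an order. Lemma 4.3 with $M=W$ turns each $\mathcal S_{g,\tau}$ into a $K'$-sparse family $\mathcal T_{g,\tau}$.

A *derivation* starts from $C=\emptyset$. In each round it adds to $C$ a record $Z$ over $C$, followed by a set $T\in\mathcal T_{g,C\cup Z}$. Let $\zeta$ be the total size of its sets $Z$, and $\phi$ the total size of its sets $T$. The derivation is *long* if $\phi\ge w$ and $\zeta\le6\phi$. We obtain $\mathcal A'_g$ by removing the exceptional family of Lemma 4.4 and all sets that contain a long derivation.

In each round we have $\sum_Z(p/4\Lambda^3)^{|Z|}\le2$ and $\sum_T(K'p/4)^{|T|}\le1/4$. Summing over all derivations with at least one round gives

$$\sum p^{\zeta+\phi}\,(K'/4)^{\phi}\,(4\Lambda^3)^{-\zeta}\le1 .$$

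For a long derivation, $(K'/4)^{\phi}(4\Lambda^3)^{-\zeta}\ge(\Lambda/4^7)^{\phi}\ge2^w$. Hence Step 2 removes probability at most $2\cdot2^{-w}$.

*Step 3.* Apply Lemma 4.4, with parameter $K'$, to the tails of $\mathcal A'_g$. This gives $\Lambda^{17}$-sparse families $\mathcal S'_{g,\tau}$. Remove the exceptional family to obtain $\mathcal A''_g$.

Altogether, each gate removes probability at most $4\cdot2^{-w}$ on each side.

**Definition 5.1** *A gate $g$ is alive if there are sets $X_1,X_2$ in the two families $\mathcal A_g$ that activate $g$, and a pattern $\sigma$, such that for $i=1,2$ we have $|\sigma_i|\le6w$ and $\sigma_i$ is not $K$-bad for $\mathcal A_g(X_i)$.*

### 5.2 Extending a Pattern

**Lemma 5.1** *Let $\tau\subseteq\Omega_i$ be small and not $K$-thin for $\mathcal A$. For each $X\in\mathcal A$ with $X\supseteq\tau$, let $S(X)\subseteq X\setminus\tau$ be a small set. Let $Y\subseteq\Omega_{3-i}$ be $(p/\Lambda)$-random. With probability greater than $1-\vartheta^2$, there is an $X$ such that every atom of $S(X)$ has a support in $Y$.*

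**Proof.** Put $m=1/(pL)$ and $r=\Lambda m$. Start with the family $\mathcal F$ of all sets $S(X)$. As long as possible, add a new set $T$ that has an $r$-spread link in some subfamily of members of a common size greater than $|T|$.

Suppose that the final family does not contain $\emptyset$. By Lemma 4.1 it has at most $r^k$ minimal members of size $k$. Since $Kpr=1/\Lambda$, the minimal members form a $K$-sparse family. They are disjoint from $\tau$, and every $S(X)$ contains one. Then $\tau$ is thin, a contradiction. So the final family contains $\emptyset$.

Let $\Pi$ be the set of atoms with a support in a $(p/L)$-random set. By assumption (i), Lemma 4.2 applies to $\Pi$. The set $Y$ dominates a union of $\Lambda$ independent $(p/L)$-random sets. So, except with probability at most $2^{w^5-w^6}<\vartheta^2$, every link that we used has a member all of whose atoms are supported in $Y$.

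Starting from $\emptyset$, we can then pass to ever earlier sets that are entirely supported in $Y$, until we reach a member of $\mathcal F$. ■

**Lemma 5.2** *Let $g$ be alive and not an input gate. Then $g$ has a predecessor $h$ with the following property. There are sets $X_1,X_2$ in the two families $\mathcal A'_h$ that activate $h$, and a pattern $\sigma^*$, such that each $\sigma_i^*$ is small and not $K'$-thin for $\mathcal A'_h(X_i)$.*

**Proof.** Call a small set *safe* for $X\in\mathcal A_g$ if, for both predecessors $h$, it is not $K'$-bad for $\mathcal A'_h(X)$.

If $\tau\subseteq X$ is small and not safe, then by Step 3 the set $X$ contains a member of some $\mathcal S'_{h,\tau}$. We add this member and repeat. By Step 1, for $s\in\{6w,24w^2\}$, every $\tau\subseteq X$ with $|\tau|\le s$ becomes safe after the addition of a set $S(X)\subseteq X\setminus\tau$ of at most $ws$ atoms.

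Let the pattern $\sigma$ and the tails $\mathcal D_1,\mathcal D_2$ show that $g$ is alive. Apply Lemma 5.1 to $\sigma_1$ and $\mathcal D_1$, with the sets $S(X)$ for $s=6w$. Since $\sigma_2$ is not $K$-bad for $\mathcal D_2$, with probability greater than $\vartheta$ no $K$-bad set lies between $\sigma_2$ and $\sigma_2\cup Y$. So some $Y$ has both this property and that of Lemma 5.1.

We obtain a set $X_1\in\mathcal D_1$. Add to $\sigma$ the atoms of $S(X_1)$, and for each of them one support in $Y$. In the resulting pattern $\sigma'$, the set $\sigma'_1$ is safe for $X_1$, and $\sigma'_2$ is not $K$-bad for $\mathcal D_2$. Both have at most $24w^2$ atoms.

Now apply Lemma 5.1 to $\sigma'_2$ and $\mathcal D_2$, with $s=24w^2$. By Harris' inequality, with probability greater than $\vartheta^2$ every small set between $\sigma'_1$ and $\sigma'_1\cup Y$ is safe for $X_1$. As before, we obtain a set $X_2\in\mathcal D_2$ and a pattern $\sigma^*$. It has at most $24w^2+72w^3\le W$ atoms on each side, and $\sigma_i^*$ is safe for $X_i$.

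The pair $(X_1,X_2)$ activates $g$, and hence one of its predecessors. ■

### 5.3 Reducing a Pattern

**Lemma 5.3** *The gate $h$ in Lemma 5.2 is alive.*

**Proof.** In this proof, "bad" means $K$-bad for $\mathcal A_h(X_i)$.

We first claim that if $\tau\subseteq\sigma_i^*$ is bad, then $\sigma_i^*$ contains a member of $\mathcal T_{h,\tau}$. Suppose it does not. By Lemma 4.3, the sets $S\setminus\sigma_i^*$ with $S\in\mathcal S_{h,\tau}$ are nonempty and form a $K'$-sparse family. By Step 2, every member of $\mathcal A'_h(X_i)$ that contains $\sigma_i^*$ contains one of them. So $\sigma_i^*$ is $K'$-thin, a contradiction.

We grow a pattern $\sigma\subseteq\sigma^*$, together with a derivation $C_i\subseteq\sigma_i$ on each side. All start empty. While some $\sigma_i$ is bad, we do the following.

- Let $C_i\cup Z$ be the first set in the order that lies between $C_i$ and $\sigma_i$. Then $Z$ is a record over $C_i$, and $C_i\cup Z$ is bad by Lemma 4.5(i).
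- By the claim, choose $T\in\mathcal T_{h,C_i\cup Z}$ with $T\subseteq\sigma_i^*$. Add $Z$ and $T$ to $C_i$.
- For each atom of $T$, add to $\sigma$ a block of $\sigma^*$ that contains it.

The process ends, because $C_1\cup C_2$ grows in each round. At the end, neither $\sigma_1$ nor $\sigma_2$ is bad.

Let $\phi$ be the larger of the two totals of the sets $T$. Each $\sigma_i$ has at most $6\phi$ atoms. So the derivation that attains $\phi$ satisfies $\zeta\le6\phi$. It lies in some $\sigma_i^*$, which is not thin and therefore lies in a member of $\mathcal A'_h$. Hence the derivation is not long. This gives $\phi<w$ and $|\sigma_i|\le6w$. ■

**Proof of Theorem 5.1.** Suppose that there are at most $2^{w-4}$ gates. For the output $g$, both families $\mathcal A_g$ then have probability at least $1/2$. The empty set is not $K$-bad for them, since otherwise Lemma 4.4 would bound their probability by $2^{-w}+\Lambda^{-20}$. Each $\mathcal A_g$ is itself a tail, so the output is alive with the empty pattern.

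By Lemmas 5.2 and 5.3, some input gate is alive. Let $\sigma$ be its pattern, and let $U$ be as in (ii). The singletons of $(U\cap\Omega_i)\setminus\sigma_i$ form a $K$-sparse family. As $\sigma_i$ is not thin, the tail on side $i$ has a member $X_i\supseteq\sigma_i$ with $X_i\cap U\subseteq\sigma_i$.

The pair $(X_1,X_2)$ activates the gate. But every atom of $U\cap(X_1\cup X_2)$ lies in a block of $\sigma\subseteq X_1\cup X_2$. This contradicts (ii). ■

## 6 Network Plans with Too Few Links

In this section we construct integral points of cost well below $n-1$ for which a violated inequality is hard to find. Each player routes some of the commodities along a tree. The player pays for most of its edges and *borrows* the others, hoping that the other player has paid for them.

Consider an instance as in Theorem 2.1. Put

$$c=L^4,\qquad N=c^{\lceil40/\varepsilon\rceil},\qquad p=N^{-3}c^{-91},$$

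where $w$ is the largest integer for which $3N<m$. For large $n$ we have $m\le4N$ and $w\ge n^{\delta_0}$, where $\delta_0>0$ depends only on $\varepsilon$.

Player 1 owns nodes $a_i,b_i$ for $i=1,\dots,N$, and a set $R$ of $c^3$ nodes. These are taken from the first set of Theorem 2.1. Player 2 owns nodes $v_1,\dots,v_N$ and a set $T$ of $c^{11}$ nodes, taken from the second set. All other nodes are neutral, and one of them is the root $o$.

### 6.1 Atoms and Plans

Table 1 lists the types of atoms. The parameter $i$ ranges over $\{1,\dots,N\}$, $r$ over $R$, $t$ over $T$, and $v$ over $\{v_1,\dots,v_N\}$. The notation $u\to u'$ means that $u'$ is the parent of $u$ in the player's tree and that the player pays for this edge. The notation $u\dashrightarrow u'$ means that the parent edge is borrowed.

| Player | Atom | Expected number | Effect |
|---|---|---|---|
| 1 | hub$(t)$ | $c$ | $t\to o$ |
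| 1 | arm$(i,r,v,t)$ | $c^{17}$ | if a hub$(t)$ is present: $a_i\to r$ and $b_i\to v\dashrightarrow t$ |
| 1 | fork$(i_1,r_1,i_2,r_2,v,t)$ | $10c$ | $r_h\to a_{i_h}\dashrightarrow b_{i_h}\to v$ for $h=1,2$, and $v\dashrightarrow t\to o$ |
| 2 | hub$(r)$ | $c$ | $r\to o$ |
| 2 | fan$(i,r,v,t_1,\dots,t_8)$ | $c^5$ | $t_h\to v$ for all $h$; if a hub$(r)$ is present, also $v\dashrightarrow b_i\to a_i\dashrightarrow r$ |
| 2 | hook$(v,t)$ | $c^{18}$ | $v\to t$ |
| 2 | spare$(i)$ | $c$ | pays for $\{a_i,b_i\}$, without changing the tree |

Table 1: The atoms of the two players.

Within each type, every parameter tuple has the same number of copies. This number is chosen so that a $p$-random set has the stated expected number of atoms of that type. By the choice of $p$ it is an integer. We have $|\Omega_i|\le n^6<2^w$ for large $n$.

A set $X_1\subseteq\Omega_1$ is *admissible* if

- no index $i$ and no node $v$ occurs twice among its arms and forks;
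- no node $r$ occurs twice among its forks;
- it has at least $9c$ forks and at most $2c$ hubs.

A set $X_2\subseteq\Omega_2$ is *admissible* if

- no index $i$ and no node $t$ occurs twice among its fans;
- no node $v$ occurs twice among its fans and hooks;
- it has at most $2c$ hubs and at most $2c$ spares.

Let $\mathcal X_i$ be the family of admissible sets. The expected number of forbidden repetitions is $O(c^2/c^3+c^{10}/c^{11}+c^{36}/N)=o(1)$. By Chebyshev's inequality, the conditions on the numbers of atoms fail with probability $o(1)$. So $\mathcal X_i$ has probability at least $3/4$ for large $n$.

An admissible set gives each node at most one parent. If a player's own node receives none, it gets the parent $o$ and its owner pays. The neutral nodes other than $o$ have the parent $o$ in both trees, and player 1 pays for these edges.

Following parents always leads to $o$. The longest possible sequences have the form $a,r,a,b,v,t,o$ for player 1 and $v,t,v,b,a,r,o$ for player 2. So each player has a tree that contains the player's own nodes and all neutral nodes.

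Player 2 routes the commodities that have an end at one of that player's nodes, and player 1 routes the others. No commodity joins nodes of different players. Hence each commodity has a path in the tree of the player who routes it. Let $y^i(X_i)$ consist of the flows of player $i$, and one capacity unit on each edge for which player $i$ pays.

**Lemma 6.1** *For admissible $X_1$ and $X_2$, the point $y^1(X_1)+y^2(X_2)$ has cost at most $n-1-3c$.*

**Proof.** Without atoms the cost is $n-1$. Arms, fans and hooks only exchange paid edges. A fork saves the parent edges of two nodes and pays for at most one extra edge. Each hub and each spare costs at most one unit. There are at least $9c$ forks and at most $6c$ hubs and spares. ■

### 6.2 Supports

Hubs, hooks and spares have the empty support. The other supports are as follows, where any copies may be used.

- A support of arm$(i,r,v,t)$ consists of a hook$(v,t)$.
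- A support of fan$(i,r,v,t_1,\dots,t_8)$ consists of a hub$(t_h)$ and an arm$(i,r,v,t_h)$, for some $h$.
- A support of fork$(i_1,r_1,i_2,r_2,v,t)$ consists of a spare$(i_{3-h})$, a hub$(r_h)$ and a fan$(i_h,r_h,v,t,t_2,\dots,t_8)$, for some $h\in\{1,2\}$ and arbitrary $t_2,\dots,t_8$.

**Lemma 6.2** *If a block is contained in $X_1\cup X_2$, then every edge borrowed by one of its atoms is paid for.*

**Proof.** In the block of an arm, the hook pays for $\{v,t\}$.

In the block of a fan, the hub makes the arm effective. So the arm pays for $\{a_i,r\}$ and $\{b_i,v\}$. The fan always pays for $\{v,t_h\}$.

In the block of a fork, the fan pays for $\{v,t\}$. Because of the hub, it also pays for $\{a_{i_h},b_{i_h}\}$. The spare pays for the third edge borrowed by the fork. The fork pays for both edges borrowed by the fan. ■

**Lemma 6.3** *For large $n$, these supports satisfy assumption (i) of Theorem 5.1.*

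**Proof.** Let $p|U|\ge1/L$. We may assume that no atom of $U$ has the empty support. Then, for one type with expected number $e$, the parameter tuples of the atoms in $U$ form a fraction $\gamma\ge1/(2Le)$ of all tuples of that type. We identify $U$ with this set of tuples.

We repeatedly use the following fact. If a fraction $\eta$ of the tuples of a type with expected number $e'$ is marked, and $\eta e'\ge L$, then a $(p/L)$-random set contains a marked atom with probability at least $1-\exp(-1)>0.63$. Atoms of different types are independent, and $0.63^3>1/4$. So it suffices to find a support in at most three such steps.

*Arms.* At least a fraction $\gamma$ of all pairs $(v,t)$ occurs in $U$. Since $\gamma c^{18}\ge c/(2L)\ge L$, we find a suitable hook.

*Fans.* Call $t$ *heavy* if, for some $h$, at least a fraction $\gamma/16$ of the tuples with $t_h=t$ lies in $U$. Let $\eta$ be the fraction of heavy nodes in $T$. The tuples of $U$ with an entry $t_h$ that is not heavy form at most a fraction $\gamma/2$ of all tuples. Hence $\eta^8\ge\gamma/2\ge L^{-24}$, and $\eta c\ge L$. So we find a hub$(t)$ with $t$ heavy.

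At least a fraction $\gamma/(16|T|)$ of all arms completes this hub to a support. Since $\gamma c^{6}/16\ge c/(32L)\ge L$, we find one.

*Forks.* Call a pair $(i,r)$ *$h$-heavy* if at least a fraction $\gamma/4$ of the tuples with $(i_{3-h},r_h)=(i,r)$ lies in $U$. Let $\eta_h$ be the fraction of $h$-heavy pairs. The two pairs of a tuple occupy disjoint coordinates, so

$$\eta_1\eta_2\ge\gamma/2\ge1/(40L^5).$$

Choose $h$ with $\eta_h\ge2L^{-3}$. At least a fraction $L^{-3}$ of the indices $i$ forms an $h$-heavy pair with at least a fraction $L^{-3}$ of the nodes $r$. As $L^{-3}c=L$, we first find a spare$(i)$ for such an index, and then a hub$(r)$ with $(i,r)$ $h$-heavy.

At least a fraction $\gamma/(4|R|)$ of all fans completes these two atoms to a support. Since $\gamma c^2/4\ge c/(80L)\ge L$, we find one. ■

### 6.3 Proof of the Main Theorem

**Proof of Theorem 2.1.** Put $\delta=\delta_0/4$. First consider a branching tree with $s$ nodes. The model has at most $n^4$ variables. By Helly's theorem, the leaves remain empty if we keep only a set $J$ of at most $s(n^4+1)$ inequalities of the root. We scale these to integers and apply Lemma 3.1. This gives a comparison circuit with at most $n^{O(1)}s^{O(\log n)}$ gates.

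We check assumption (ii) of Theorem 5.1. By Lemma 6.1, the inequality $x(E)\le n-n^\delta$ is never violated. So its gate is never activated.

Consider a $k$-local inequality, and let $F$ be the set of edges whose capacity variables it contains. Let $U$ be the set of atoms that can borrow an edge of $F$. Each edge that can be borrowed determines an index $i$ or a node $v$ of the borrowing atom. Since $k\le m^{1-\varepsilon}\le4Nc^{-40}$, we have

$$p|U|\le 3kc^{17}/N\le1/L .$$

Suppose that $y^1(X_1)+y^2(X_2)$ violates the inequality. Then some edge of $F$ carries flow and has capacity zero. Otherwise, raising the capacities outside $F$ would give a feasible solution of the light instance that still violates the inequality.

This edge is borrowed by an atom of $U\cap(X_1\cup X_2)$. By Lemma 6.2, that atom lies in no block contained in $X_1\cup X_2$. So (ii) holds.

By Lemma 6.3 and Theorem 5.1, the circuit has more than $2^{w-4}$ gates. Hence $\log s=\Omega(n^{4\delta}/\log n)$. By Lemma 2.1, allowing cuts lowers this bound on $\log_2 s$ by at most $n^{2\delta}+1$. For large $n$, what remains exceeds $n^\delta$. ■

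## 7 Concluding Remarks

For single-sink demand, the inequalities (1) prove optimality at the root with one inequality per edge. By Theorem 2.1, all valid inequalities on up to $n^{1-\varepsilon}$ edges, together with arbitrary branching and split cuts, need $2^{n^{\Omega(1)}}$ nodes to do the same. So even a complete description of the edge capacity polytope, and of much larger sets of edges, cannot replace a simple dominance argument. The result is asymptotic, and our exponent $\delta$ is very small. It makes no prediction for instances of the size tested in [16].

Two questions remain open. The first concerns fully dense demand matrices, as used in [16]. In our construction the two players traverse some edges in opposite directions, so a commodity between them cannot be routed by joining their paths. For dense demand we therefore have only Proposition 2.1. The second question is whether Theorem 2.1 remains true if all valid inequalities on the edges of an arbitrary cut are allowed. Such an inequality may contain more capacity variables than our theorem permits.
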